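\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
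\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Tight Sampling Bounds for Randomized Active-Set DCA\\
in Max-Structured DC Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to universal constants, how many sampled directions DCA
needs when it selects subgradients from directional derivatives.  The
objective on $\R^n$ is a convex function with Lipschitz gradient minus a
maximum of $q$ convex $C^1$ functions.  Let $\Lambda=\min\{n,\log q\}\ge3$.
Let $T=L\Delta/\zeta^2\ge200$ be the usual iteration scale for reaching
directional-stationarity residual $\zeta$, with smoothness $L$ and initial gap
$\Delta$.  With $m$ directions in every iteration, the optimal worst-case
expected iteration count is $\Theta((1+\Lambda/(m+\log\Lambda))T)$.  Every
constant budget therefore spends $\Omega(T\Lambda/\log\Lambda)$ directions.
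Mixing one-direction sketches with occasional larger ones lowers the total to
$O(T\sqrt\Lambda)$, and this is optimal.  More precisely, for every selection
rule using at least one direction per iteration, the worst-case expected
numbers of iterations and directions have product $\Omega(\Lambda T^2)$.  The
lower bounds allow adaptive directions, unlimited memory, and arbitrary convex
combinations of gradients; they concern methods that move by DCA steps and
query only at their iterates.  Niu's RA-DCA, with Gaussian directions, small
tolerances, and suitably randomized sketch sizes, attains the whole tradeoff.
\end{abstract}

\noindent\textbf{Keywords:} DC programming, RA-DCA, directional stationarity,
randomized sketching, lower complexity bounds

\medskip

\noindent\textbf{MSC2020 subject classifications.} 90C26, 90C60, 68Q17, 68W20

\section{Introduction}

\subsection{Motivation and contributions}

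A max-structured difference-of-convex (DC) program minimizes
\begin{equation}\label{eq:problem}
  F(x)=g(x)-h(x),\qquad h(x)=\max_{1\le i\le q}\psi_i(x),\qquad x\in\R^n,
\end{equation}
where $g$ and the pieces $\psi_i$ are convex and differentiable.  Each
iteration of DCA \cite{pham} chooses a subgradient of $h$ and solves a convex
subproblem.  The choice matters at ties, because a point is directionally
stationary only if \emph{every} active gradient equals the gradient of $g$.

The method RA-DCA of Niu \cite{niu} makes this choice from a sketch.  It
multiplies the active gradients by $m_k$ random directions and takes the one
that appears farthest from $\nabla g$.  Niu proves almost-sure directional
stationarity under an active-set consistency condition, and an $O(k^{-1/2})$
bound on the best residual.  Both proofs require the sketch to embed the span
of the active gradients.  This can take $\min\{n,q\}$ directions per
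iteration, and $n$ directions already reveal all gradients exactly.  We ask
how far the budget can be reduced, whether by a better analysis or by a
different selection rule.

Other routes to directional stationarity solve subproblems for several or
randomly chosen pieces \cite{pang,lethi}, or perturb the iterate \cite{feng}.
Greenstein and Hallak \cite{greenstein} show that one random exploration step
per iteration gives directionally stationary accumulation points almost
surely; their rate for DCA concerns the step length.  Abbaszadehpeivasti, de
Klerk, and Zamani \cite{akz} prove that the $O(k^{-1/2})$ rate of DCA is
exact, in a model that supplies subgradients at no cost.  To our knowledge,
the number of directional derivatives needed to \emph{select} the subgradients
has not been bounded from below.

We give matching bounds for this number.  Let $\Lambda$ and $T$ be as in the
abstract.  For the problem class and methods of Sections \ref{sec:problem} and
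\ref{sec:methods}, Corollary \ref{cor:main} gives the following worst-case
expected costs.
\begin{enumerate}
\item With a constant budget of $m$ directions, the optimal number of
iterations has order
\[
  \Bigl(1+\frac{\Lambda}{m+\log\Lambda}\Bigr)T .
\]
Thus one direction is as good as $\log\Lambda$ directions.  We also find the
optimal order when the budget is drawn independently from any given
distribution.
\item For every rule that uses at least one direction per iteration,
\[
  (\hbox{iterations})\times(\hbox{directions})=\Omega(\Lambda T^2).
\]
Keeping an $O(T)$ iteration bound therefore costs $\Omega(\Lambda T)$
directions.  For $q\ge e^n$, the budget linear in $n$ used in \cite{niu} is
necessary for this purpose.
\item RA-DCA with Gaussian directions, small tolerances, and two sketch sizes
attains the product bound.  In particular, $O(T\sqrt\Lambda)$ directions
suffice in total, while every constant budget needs
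$\Omega(T\Lambda/\log\Lambda)$.
\end{enumerate}

The square root has a simple explanation.  Short residual vectors can hide a
unit residual from a sketch with $B$ rows only if their Gaussian width is at
least of order $\sqrt B$.  In that case a single direction already selects a
residual of squared length about $B/\Lambda$.  Hence either one iteration with
$B$ directions, or $\Lambda/B$ iterations with one direction, make a unit of
progress.  The two costs balance at $B=\sqrt\Lambda$.  The lower bound
constructs a DC program that presents this alternative to every rule
$\Omega(T)$ times, in a dimension independent of $T$.

Several ingredients come from earlier work.  Random projections are a
classical way to find long vectors, in approximating radii of convex bodies
\cite{brieden} and in furthest-neighbor search \cite{indyk}.  The max-affine
clock in our construction is a variant of the example in \cite{akz}.  Hiding a
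sequence of random directions follows the practice of \cite{carmon}, and the
second-moment argument for a hidden Gaussian mean is standard \cite{ingster}.

\subsection{Cost model and scope}

One direction is one product of the Jacobian of $(\psi_1,\ldots,\psi_q)$ with
a vector.  We count these products and the DCA subproblems; all other
computation is free.  Accuracy is the exact residual at the best iterate, as
in \cite[Proposition A.1]{niu}, and a method need not recognize that iterate.
The lower bound covers every replacement of the selection layer of RA-DCA.  It
does not cover methods that perturb or damp the DCA step, or that query away
from the iterates.  As in \cite{niu}, the curvature of the pieces is
unrestricted.

\subsection{Organization}

Sections \ref{sec:problem} and \ref{sec:methods} define the problems and
methods.  Section \ref{sec:upper} analyzes RA-DCA without an embedding
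assumption, and Section \ref{sec:lower} proves the lower bound.  Section
\ref{sec:budgets} derives the optimal budgets and treats block models.
Section \ref{sec:conclusion} concludes.

\section{Problem class and stationarity}\label{sec:problem}

Let $\cA(x)=\{i:\psi_i(x)=h(x)\}$.  By \cite[Lemma 2.1]{niu}, a point $x$ is
directionally stationary exactly when the residual
\[
  R_{\rm d}(x)=\max_{i\in\cA(x)}\norm{\nabla\psi_i(x)-\nabla g(x)}
\]
vanishes.  Given a vector $v^k$ and a proximal parameter $\sigma\ge0$, the DCA
step is
\begin{equation}\label{eq:update}
  x^{k+1}=\argmin_x\Bigl\{g(x)-\ip{v^k}{x-x^k}
  +\frac\sigma2\norm{x-x^k}^2\Bigr\}.
\end{equation}

\begin{assumption}\label{ass:basic}
The function $g:\R^n\to\R$ is convex with $L_g$-Lipschitz gradient,
$g+\frac\sigma2\norm{\cdot}^2$ is strongly convex, and $L_g+\sigma\le L$.
There are at most $q$ pieces, each convex and $C^1$.  The starting point
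satisfies $F(x^0)-\inf F\le\Delta$.
\end{assumption}

Let $\cF=\cF(n,q,L,\Delta)$ be the class of instances
$(g,(\psi_i),\sigma,x^0)$ satisfying Assumption \ref{ass:basic}.  For a target
accuracy $\zeta>0$, put
\[
  T=\frac{L\Delta}{\zeta^2},\qquad
  \Lambda=\max\bigl\{3,\min\{n,\log q\}\bigr\}.
\]
Logarithms are natural.  The letters $c$ and $C$ denote positive universal
constants that may change from line to line, and $\asymp$ means equality up to
such constants.

\section{Screened DCA methods}\label{sec:methods}

\begin{definition}\label{def:screened}
A \emph{screened DCA} is a possibly randomized method that knows $g$,
$\sigma$, $x^0$, the class parameters, and everything it has observed.  At
iteration $k$ it proceeds as follows.
\begin{enumerate}
\item It receives all values $\psi_i(x^k)$.
\item It chooses finitely many directions $e\in\R^n$, one at a time, and
receives $(\ip{e}{\nabla\psi_i(x^k)})_i$ for each.  The directions and their
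number $m_k\ge0$ may depend on all earlier answers.
\item It chooses a probability vector $\alpha$, receives
$v^k=\sum_i\alpha_i\nabla\psi_i(x^k)$, and moves by \eqref{eq:update}.
\end{enumerate}
Its decisions are measurable functions of a random seed and the answers,
defined for all answer sequences.
\end{definition}

We measure its cost by
\[
  N=\inf\{k:R_{\rm d}(x^k)\le\zeta\},\qquad
  M=\sum_{k<N}m_k,\qquad
  N_B=\#\{k<N:m_k>B\},
\]
and write $\overline N=\sup_{\cF}\E N$ and $\overline M=\sup_{\cF}\E M$.

RA-DCA \cite{niu} is the following screened DCA, which we run without a
stopping test.  Fix tolerances $\eps_k,\tau_k\ge0$, and put
$E_\eps=\sum_k\eps_k$.  At iteration $k$, form
\[
  \cA_k=\{i:h(x^k)-\psi_i(x^k)\le\eps_k\}
\]
and draw a fresh $m_k\times n$ matrix $D_k$ with independent centered Gaussian
entries of variance $1/m_k$.  Let $i_k\in\cA_k$ maximize
$\norm{D_k(\nabla\psi_i(x^k)-\nabla g(x^k))}$.  If the maximum exceeds
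$\tau_k$, take $v^k=\nabla\psi_{i_k}(x^k)$.  Otherwise a linear program in the
sketched data selects $v^k\in\conv\{\nabla\psi_i(x^k):i\in\cA_k\}$.  The form
of that program plays no role here.  The centered, random-vertex, and
full-vertex rules of \cite{niu} are also screened, with $m_k=0$, $0$, and $n$,
respectively.

A screened DCA has \emph{budget law} $\nu$, a distribution on
$\{1,2,\ldots\}$, if $m_k$ is drawn from $\nu$ at the start of iteration $k$,
independently of the past.  Define
\begin{equation}\label{eq:rho}
  \rho(\nu)=\inf_{B\ge\log\Lambda}
  \Bigl\{\frac B\Lambda+\nu(m>B)\Bigr\}>0 .
\end{equation}
We will show that the optimal iteration count for the law $\nu$ has order
$T/\rho(\nu)$.

\section{Convergence analysis}\label{sec:upper}

\subsection{Descent}

We use the standard DCA descent estimate in gradient form; compare
\cite[Lemma 2.1]{akz} and \cite[Lemma 4.2]{niu}.

\begin{lemma}\label{lem:descent}
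Under Assumption \ref{ass:basic}, every run of RA-DCA satisfies
\[
  \sum_k\norm{v^k-\nabla g(x^k)}^2\le2L(\Delta+E_\eps).
\]
\end{lemma}

\begin{proof}
Put $w=v^k-\nabla g(x^k)$.  At $x^k+w/L$, the objective in \eqref{eq:update}
is at most $g(x^k)-\norm w^2/(2L)$.  Convexity of the pieces gives
$h(x^{k+1})\ge h(x^k)-\eps_k+\ip{v^k}{x^{k+1}-x^k}$.  Hence
$F(x^{k+1})\le F(x^k)+\eps_k-\norm w^2/(2L)$.  Sum over $k$.
\end{proof}

\subsection{The vertex selected by a small sketch}

Let $\Gamma$ be a standard Gaussian $m\times n$ matrix and $\xi$ a standard
Gaussian vector.  For Lipschitz $f$, the Gaussian Poincar\'e inequality states
$\Var f(\xi)\le\E\norm{\nabla f(\xi)}^2$.  For $1$-Lipschitz $f$ and $t>0$,
Gaussian concentration states $\Pr(f(\xi)>\E f(\xi)+t)\le e^{-t^2/2}$; see
\cite{blm} for both.  We also use the Chevet--Gordon inequality
\cite[Section 8.7]{vershynin}: for finite nonempty $S\subset\R^n$,
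\begin{equation}\label{eq:chevet}
  \E\max_{w\in S}\norm{\Gamma w}
  \le\sqrt m\max_{w\in S}\norm w+\E\max_{w\in S}|\ip\xi w|.
\end{equation}
If $S$ consists of at most $q$ points of the unit ball, then
\begin{equation}\label{eq:width}
  \E\max_{w\in S}|\ip\xi w|
  \le\min\{\sqrt n,\sqrt{2\log(2q)}\}\le\sqrt{3\Lambda}.
\end{equation}

\begin{lemma}[Selected vertex]\label{lem:winner}
Let $w_1,\ldots,w_r\in\R^n$, with $r\le q$ and $\max_i\norm{w_i}=1$, and let
$0\le\tau\le1/8$.  Let $I$ attain $X=\max_i\norm{\Gamma w_i}$, and put
\[
  \lambda_m=\E\bigl[\norm{w_I}^2\one\{X>\tau\sqrt m\}\bigr],\qquad
  W=\E\max_i|\ip\xi{w_i}| .
\]
Then
\begin{enumerate}
\item[(a)] $\lambda_m\ge2^{-14}$ if $m\ge1024W^2$;
\item[(b)] $\lambda_m\ge c\max\{W^2,\log\Lambda\}/\Lambda$ for every $m\ge1$.
\end{enumerate}
Consequently $\sum_m\nu(m)\lambda_m\ge c\rho(\nu)$ for every budget law $\nu$.
\end{lemma}

\begin{proof}
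(a) Call $w_i$ short if $\norm{w_i}\le1/32$.  By \eqref{eq:chevet}, the
maximum of $\norm{\Gamma w_i}$ over short vectors has mean at most
$\sqrt m/16$.  It therefore exceeds $\sqrt m/2$ with probability at most
$1/8$.  For a unit vector $w$, the Paley--Zygmund inequality gives
\[
  \Pr\bigl(\norm{\Gamma w}^2>m/4\bigr)
  \ge\frac9{16}\cdot\frac{m^2}{m^2+2m}\ge\frac3{16}.
\]
With probability at least $1/16$, we thus have $X>\sqrt m/2$ and $w_I$ is not
short.  This proves (a).

(b) By \eqref{eq:width}, $\max\{W^2,\log\Lambda\}\le3\Lambda$.  In view of
(a), we may assume $m\le3072\Lambda$.  The variable
$Q=\max_{w_i\ne0}\norm{\Gamma w_i}/\norm{w_i}$ is $1$-Lipschitz in $\Gamma$.
By \eqref{eq:chevet}, \eqref{eq:width}, and the Poincar\'e inequality,
$\E Q^2\le(\sqrt m+\sqrt{3\Lambda})^2+1\le C\Lambda$.

Let $Y=\max\{X,\tau\sqrt m\}$ and $\beta=\E Y$.  One of the $w_i$ is a unit
vector, so $\beta\ge\sqrt m/2$.  The first row of $\Gamma$ gives $\beta\ge W$.
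Since $X\le Q\norm{w_I}$, the Cauchy--Schwarz inequality yields
\[
  \beta\le\tau\sqrt m+(\lambda_m\E Q^2)^{1/2}
  \le\beta/4+(C\Lambda\lambda_m)^{1/2}.
\]
Hence $\lambda_m\ge c\beta^2/\Lambda\ge cW^2/\Lambda$.  This proves (b) when
$\beta^2\ge\frac14\log\Lambda$.

Suppose that $\beta^2<\frac14\log\Lambda$.  The function $Y$ is a maximum of
convex Lipschitz functions of $\Gamma$.  Wherever it is differentiable, its
gradient equals any subgradient of a term attaining the maximum.  The gradient
therefore has Frobenius norm $\norm{w_I}\one\{X>\tau\sqrt m\}$.  Also,
$Y\ge|Z|$ for a standard normal variable $Z$.  The Poincar\'e inequality gives
\[
  \lambda_m\ge\Var Y\ge\Pr(|Z|\ge\beta+1)\ge ce^{-2\beta^2}
  \ge c\Lambda^{-1/2}\ge c\frac{\log\Lambda}\Lambda,
\]
which completes (b).

Finally, take $B=1024\max\{W^2,\log\Lambda\}$.  Parts (a) and (b) give
$\lambda_m\ge c(B/\Lambda+\one\{m>B\})$.  Average over $m$ and use
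\eqref{eq:rho}.
\end{proof}

\subsection{Residual bound and almost-sure stationarity}

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Assumption \ref{ass:basic} holds, and run RA-DCA with any budget law
$\nu$.
\begin{enumerate}
\item[(a)] If $E_\eps\le\Delta$ and $\tau_k\le\zeta/8$ for all $k$, then
\[
  \E N\le\frac{CT}{\rho(\nu)},\qquad \E M=\E N\sum_m m\,\nu(m).
\]
\item[(b)] Suppose $E_\eps<\infty$ and $\tau_k\to0$.  Assume active-set
consistency as in \cite[Assumption 4.5]{niu}: if a subsequence of iterates
tends to $\bar x$ and $i\in\cA(\bar x)$, then $i\in\cA_k$ along a further
subsequence.  Then almost surely all accumulation points are directionally
stationary.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $R_k=\max_{i\in\cA_k}\norm{\nabla\psi_i(x^k)-\nabla g(x^k)}$, so that
$R_k\ge R_{\rm d}(x^k)$.  Condition on the history before $m_k$ is drawn.  If
$R_k>8\tau_k$, apply Lemma \ref{lem:winner} to the residual vectors divided by
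$R_k$.  It shows that $\norm{v^k-\nabla g(x^k)}^2$ has conditional mean at
least $c\rho(\nu)R_k^2$.  Lemma \ref{lem:descent} then gives
\begin{equation}\label{eq:sum}
  \E\sum_kR_k^2\,\one\{R_k>8\tau_k\}
  \le\frac{CL(\Delta+E_\eps)}{\rho(\nu)} .
\end{equation}
In case (a), each $k<N$ contributes at least $\zeta^2$, which bounds $\E N$.
The formula for $\E M$ holds because $m_k$ is independent of the event
$\{k<N\}$.  In case (b), \eqref{eq:sum} implies $R_k\to0$ almost surely.
Consistency and continuity give $\nabla\psi_i(\bar x)=\nabla g(\bar x)$ for
every accumulation point $\bar x$ and every $i\in\cA(\bar x)$.
\end{proof}

For Gaussian directions, part (b) shows that $m_k=1$ can replace the embedding
assumption in \cite[Theorem 4.7]{niu}.

\section{A lower bound for all screening rules}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n,q\ge1$, $T\ge200$, and $B\ge\log\Lambda$.  For every screened DCA there
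is an instance in $\cF$, with $g=\frac L2\norm{\cdot}^2$, $\sigma=0$,
$C^\infty$ pieces, and coercive $F$, on which
\begin{equation}\label{eq:lower}
  \Pr\Bigl(\frac B\Lambda N+N_B\ge cT\Bigr)\ge\frac12 .
\end{equation}
\end{theorem}

Rescaling the variable and the objective leaves $T$ unchanged.  We therefore
take $L=1$ and $\zeta=1/2$, so $T=4\Delta$.  With $g=\frac12\norm{\cdot}^2$
and $\sigma=0$, the step \eqref{eq:update} is $x^{k+1}=v^k$.

The instance consists of $\Theta(T)$ lanes.  Within a lane all pieces are tied
at each iterate, and one gradient contains a hidden unit vector.  The iterate
advances to the next lane only after a step correlated with that vector.  We
will show that leaving a lane usually takes $\Omega(\Lambda/B)$ iterations, or
one iteration with more than $B$ directions.

\subsection{The hard family}

Set
\begin{equation}\label{eq:parameters}
\begin{gathered}
  d=\lfloor\Lambda/5\rfloor,\qquad r=\lceil e^{d/4}\rceil,\qquad
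  \gamma=\sqrt{288B/d},\qquad\kappa=5\gamma,\\
  H=\lfloor\gamma^{-2}\rfloor,\qquad P=\lfloor\Delta/49\rfloor,\qquad K=HP.
\end{gathered}
\end{equation}
Until the last paragraph of this section, assume that $\Lambda$ exceeds a
sufficiently large universal constant and that $\gamma\le1/5$.  Then
$4d+2\le n$, $r\le q$, $\gamma^2\ge1/d$, $1\le H\le d$, and $P\ge1$.

Write $x=(t,s,y)\in\R\times\R\times(\R^d)^4$.  The pieces will not depend on
the remaining coordinates, which stay zero.  Label the four blocks of $y$ by
$\{0,1\}^2$, and let $J_{k\ell}$ embed $\R^d$ as the block
$(k\bmod2,\ell\bmod2)$.  Thus lane $\ell$ alternates between two blocks, and
lane $\ell+1$ uses the other two.

For $0\le k<K$, $0\le\ell<P$, and $1\le i\le r$, draw independently
\begin{itemize}
\item a uniform unit vector $u_\ell\in\R^d$;
\item a uniform index $I_{k\ell}\in\{1,\ldots,r\}$;
\item a uniform threshold $\theta_k\in[3\gamma^2,4\gamma^2]$;
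\item a centered Gaussian vector $\xi_{k\ell i}$ with covariance $\Id/d$,
replaced by $0$ if its norm exceeds $2$.
\end{itemize}
Put $w_{k\ell i}=\gamma\xi_{k\ell i}+\one\{i=I_{k\ell}\}u_\ell$.  Define the
affine functions
\begin{align*}
  a_k(t)&=(k+1)\kappa t-\tfrac12k^2\kappa^2,\\
  b_\ell(s)&=8\ell s-32\ell^2+24\ell,\\
  S_{k\ell i}(x)&=a_k(t)+b_\ell(s)+\ip{J_{k\ell}w_{k\ell i}}y,\\
  U_{k\ell}(x)&=a_k(t)+b_\ell(s)+4(s-8\ell)
     +2\ip{J_{k-1,\ell}u_\ell}y-\theta_k .
\end{align*}
The coordinate $t$ acts as a clock and $s$ records the lane.  The functions
$S_{k\ell i}$ keep the iterate in its lane, and $U_{k\ell}$ moves it to the
next one.  Let
\[
  \phi_i(x)=\max_{k,\ell}\max\{S_{k\ell i}(x),U_{k\ell}(x)\},
  \qquad x^0=(0,-4,0).
\]
The pieces $\psi_1,\ldots,\psi_r$ will be mollifications of these convex
functions.

\subsection{The trajectory}

For $k<K$ and $\ell<P$, we distinguish two kinds of point.  An \emph{entry
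state} for $(k,\ell)$ is a point $(k\kappa,8\ell-4,y)$, where $\norm y\le2$
and $y$ vanishes on the two blocks of lane $\ell$.  For $k\ge1$, a
\emph{running state} for $(k,\ell)$ is a point
$(k\kappa,8\ell,J_{k-1,\ell}z)$ with $z\in\conv\{w_{k-1,\ell,i}:i\le r\}$.
Its \emph{overlap} is $\omega=\ip{u_\ell}z$.

\begin{lemma}[Dominant pieces]\label{lem:trajectory}
At an entry or running state $x$ for $(k,\ell)$, the following hold.
\begin{enumerate}
\item[(a)] $S_{k\ell i}(x)=a_k(t)+b_\ell(s)$ for every $i$.
\item[(b)] $U_{k\ell}(x)-S_{k\ell i}(x)$ equals $-16-\theta_k$ at an entry
state and $2\omega-\theta_k$ at a running state.
\item[(c)] If $(k',\ell')\ne(k,\ell)$, then $U_{k'\ell'}(x)$ and all
$S_{k'\ell'i}(x)$ are at most
$\max\{S_{k\ell1}(x),U_{k\ell}(x)\}-\gamma^2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
At both kinds of state $J_{k\ell}^\top y=0$, and (a) and (b) follow by
substitution.  For (c), measure all values relative to $a_k(t)+b_\ell(s)$.
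The clock contributes
\[
  a_{k'}(k\kappa)-a_k(k\kappa)=-\tfrac12\kappa^2(k'-k)^2\le0 .
\]

First let $\ell'=\ell+j$ with $j\ne0$.  The terms in $s$ contribute
\[
\begin{array}{c|cc}
 & S_{k'\ell'i} & U_{k'\ell'}\\ \hline
 s=8\ell & -32j^2+24j & -32j^2-8j\\
 s=8\ell-4 & -32j^2-8j & -32j^2-40j-16
\end{array}
\]
and each entry is at most $-8$.  Both $y$ and all slopes in $y$ have norm at
most $2$.  The relative value is therefore at most $-4$.

Now let $\ell'=\ell$ and $k'\ne k$.  The clock contributes at most
$-25\gamma^2/2$.  At an entry state the other terms are nonpositive, so (c)
holds.  At a running state, write $z=\beta u_\ell+z'$ with $\beta\ge0$ and
$\norm{z'}\le2\gamma$.  Then $\beta\le\omega+2\gamma$, so
$\norm z\le\omega_++4\gamma$, where $\omega_+=\max\{\omega,0\}$.  The term in
$y$ is at most $2\omega_+$ for $U_{k'\ell}$, and at most
\[
  \omega_++2\gamma\norm z\le2\omega_++8\gamma^2
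\]
for $S_{k'\ell i}$.  The relative value is thus at most
$2\omega_+-9\gamma^2/2$.  On the other hand,
$\max\{0,2\omega-\theta_k\}\ge2\omega_+-4\gamma^2$.
\end{proof}

Define the \emph{ideal run} of a screened DCA by answering its queries from
the functions $\phi_i$, with a tie in (b) resolved in favor of $S_{k\ell i}$.
It starts at an entry state for $(0,0)$.  By Lemma \ref{lem:trajectory}, each
iteration is of one of two types.
\begin{itemize}
\item An \emph{exit step} occurs at a running state with $2\omega>\theta_k$.
All pieces have the value and gradient of $U_{k\ell}$.  The next iterate is
$((k+1)\kappa,8\ell+4,2J_{k-1,\ell}u_\ell)$, an entry state for
$(k+1,\ell+1)$.  The $s$-coordinate shows that the residual is at least $4$.
\item Every other iteration is a \emph{lane step}.  Piece $i$ has the value
and gradient of $S_{k\ell i}$, so all pieces are tied.  For every choice of
$\alpha$, the next iterate is a running state for $(k+1,\ell)$.  Since
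$J_{k\ell}^\top y=0$, the residual of piece $I_{k\ell}$ is at least
$1-2\gamma>1/2$.
\end{itemize}
The ideal run ends at the first time $k^*$ at which $k=K$ or $\ell=P$.  The
residual exceeds $\zeta=1/2$ at all earlier times.

\subsection{Small sketches do not reveal the hidden vector}

We first study one lane step without the truncation of the Gaussian vectors.
Fix a unit vector $u\in\R^d$.  Under the \emph{null law}, $G\in\R^{d\times r}$
has independent centered Gaussian entries of variance $\gamma^2/d$.  Under the
\emph{planted law}, $u$ is added to a uniformly chosen column $I$ of such a
matrix.

\begin{lemma}[One round]\label{lem:round}
Consider a deterministic strategy, which may depend on $u$.  It adaptively
chooses orthonormal vectors $e_1,e_2,\ldots$ and observes $G^\top e_j$, always
keeping $\sum_j\ip{e_j}u^2\le\gamma^2/8$.  It may then choose a probability
vector $\alpha$ and observe $G\alpha$.  The null and planted laws of its
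observations have total variation distance at most $de^{-d/16}$.
\end{lemma}

\begin{proof}
Put $Z_j=(\sqrt d/\gamma)G^\top e_j$ and $\mu_j=(\sqrt d/\gamma)\ip{e_j}u$, so
that $\sum_j\mu_j^2\le d/8$.  Under the null law, $Z_j$ is conditionally
standard Gaussian given the earlier answers, because $e_j$ is orthogonal to
the earlier directions.  Under the planted law with $I=i$, its $i$th
coordinate is shifted by $\mu_j$.  The corresponding likelihood ratio is
\[
  \cL_i=\exp\sum_j\bigl(\mu_jZ_{ji}-\mu_j^2/2\bigr).
\]
Let $\E_0$ denote null expectation.  Each $\mu_j$ is determined by the earlier
answers.  Successive conditioning therefore gives $\E_0\cL_i=1$,
$\E_0\cL_i\cL_{i'}=1$ for $i\ne i'$, and
$\E_0[\cL_i^2\exp(-\sum_j\mu_j^2)]=1$.  In particular $\E_0\cL_i^2\le e^{d/8}$,
and
\[
  \E_0\Bigl(\frac1r\sum_i\cL_i-1\Bigr)^2\le\frac{e^{d/8}}r\le e^{-d/8}.
\]
The two laws of the directional answers are thus at distance at most
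$\frac12e^{-d/16}$.

Condition on these answers and on $I$, and let $\Pi$ project onto the span of
the $e_j$.  The vector $\Pi G\alpha$ is known.  The vector $(\Id-\Pi)G\alpha$
is Gaussian with covariance $(\gamma^2\norm\alpha^2/d)(\Id-\Pi)$.  Its mean is
zero under the null law and $\alpha_I(\Id-\Pi)u$ under the planted law.  These
two Gaussian laws are at distance at most
$\sqrt d\,\alpha_I/(2\gamma\norm\alpha)$.  Under the planted law,
\[
  \E\frac{\alpha_I}{\norm\alpha}
  =\frac1r\,\E_0\sum_i\cL_i\frac{\alpha_i}{\norm\alpha}
  \le\frac1r\Bigl(\sum_i\E_0\cL_i^2\Bigr)^{1/2}\le e^{-d/16}.
\]
Replace the conditional law of the last observation by its null version, and
then replace the law of the directional answers.  The total change is at most
$\frac12(\sqrt d/\gamma+1)e^{-d/16}\le de^{-d/16}$.
\end{proof}

Call a lane \emph{cheap} if the ideal run exits it after at most $H$ lane
steps in it, each using at most $B$ directions.

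\begin{lemma}[Cost of a lane]\label{lem:lane}
For every screened DCA, each lane is cheap with probability at most $1/8$.
\end{lemma}

\begin{proof}
Fix $\ell$.  Condition on the seed of the method, all thresholds $\theta_k$,
and the data of the earlier lanes.  These determine whether and when lane
$\ell$ is entered, and the history up to that time.  Suppose it is entered.
The data of lane $\ell$ still have their original distribution.  Write
$u=u_\ell$.

In a lane step, the values and the $(t,s)$-components of the gradients do not
depend on those data.  Let $G$ have columns $w_{k\ell i}$.  A direction with
$y$-component $e$ reveals only $G^\top J_{k\ell}^\top e$, and the step reveals
only $z=G\alpha$.  By Gram--Schmidt, the directions of one iteration can be
simulated by at most as many orthonormal directions in $\R^d$.

Consider the game in which the method is given $H$ consecutive lane steps,
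using untruncated Gaussian vectors and ignoring exits and the horizon $K$.
Rounds beyond the horizon use fresh independent data.  The game stops if the
method is about to use more than $B$ directions in one round.  It also stops,
with an \emph{alarm}, in either of two cases:
\begin{enumerate}
\item[(i)] a requested direction would make $\norm{\Pi u}^2>\gamma^2/8$, where
$\Pi$ projects onto the directions of the current round; this request is not
answered;
\item[(ii)] a round ends with $\ip uz>\gamma^2$.
\end{enumerate}
By Gaussian concentration, the probability that one of the $Hr$ Gaussian
vectors has norm above $2$ is at most $\eta=Hre^{-d/2}\le2de^{-d/4}$.  Outside
this event, the game agrees with the ideal run until the game stops, the run
ends, or an exit occurs.  An exit requires $\ip uz>\theta_k/2>\gamma^2$.
Hence
\[
  \Pr(\hbox{lane $\ell$ is cheap})\le\Pr(\hbox{alarm})+\eta .
\]

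For fixed $u$, the matrices of different rounds are independent and planted.
Rule (i) ensures the hypothesis of Lemma \ref{lem:round} in each round, for
every history.  Coupling round by round shows that replacing all matrices by
null matrices changes the alarm probability by at most $Hde^{-d/16}$.

In the null game, let play continue after alarms.  Its course is then
independent of $u$.  Condition on this course, and write $u=\xi/\norm\xi$ with
$\xi$ standard Gaussian in $\R^d$.  Each round has a projection $\Pi$ of rank
at most $B$ and, if completed, a vector $z$.  Gaussian concentration gives
\[
  \Pr\bigl(\norm{\Pi\xi}>3\sqrt B\bigr)\le e^{-2B},\qquad
  \Pr\bigl(\ip\xi z>2\sqrt B\norm z\bigr)\le e^{-2B}.
\]
Except with probability $\eta$, all these vectors $z$ have norm at most
$2\gamma$.  If none of these exceptional events occurs and
$\norm\xi\ge\sqrt d/2$, then every round satisfies
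\[
  \norm{\Pi u}^2\le36B/d=\gamma^2/8,\qquad
  \ip uz\le8\gamma\sqrt{B/d}\le\gamma^2,
\]
and there is no alarm.  Since $H\le d$ and $B\ge\log d$, we obtain
\[
  \Pr(\hbox{lane $\ell$ is cheap})
  \le4de^{-d/4}+d^2e^{-d/16}+\frac2d+\Pr\bigl(\norm\xi<\sqrt d/2\bigr).
\]
The right side depends only on $d$ and tends to zero.  It is at most $1/8$
once $\Lambda$ exceeds a universal constant.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Smoothing.}
Let $\psi_i$ be the convolution of $\phi_i$ with an even $C^\infty$
probability density supported in the ball of radius $\delta$.  It is convex
and $C^\infty$.  All slopes in the construction have norm at most some
deterministic number $A$.  Hence $|\psi_i-\phi_i|\le A\delta$, and $F$ is
coercive.  If one affine term of $\phi_i$ exceeds all others at $x$ by more
than $2A\delta$, then $\psi_i$ has the value and gradient of that term at $x$.

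By Lemma \ref{lem:trajectory}, the winning margin in the ideal run is at least
$\gamma^2/2$ at an entry state, and at least
$\min\{\gamma^2/2,|2\omega-\theta_k|\}$ at a running state.  The iterate $x^k$
is independent of $\theta_k$, since earlier answers involve only earlier
thresholds.  The finitely many margins are therefore almost surely positive.
Fix a deterministic $\delta>0$ with $A\delta\le1$ such that, with probability
at least $3/4$, all margins exceed $2A\delta$.  On this event, the run on the
smooth instance coincides with the ideal run through time $k^*$, and
$N\ge k^*$.

\emph{Initial gap.}
Completing squares gives
\[
  \tfrac12t^2-a_k(t)\ge-(k+\tfrac12)\kappa^2\ge-25P,\qquad
  \tfrac12s^2-b_\ell(s)=\tfrac12(s-8\ell)^2-24\ell .
\]
The extra term $4(s-8\ell)$ in $U_{k\ell}$ lowers the minimum over $s$ by $8$.
The minimum over $y$ is at least $-2$, as the slopes in $y$ have norm at most
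$2$.  Thus
\[
  \tfrac12\norm x^2-\max_i\phi_i(x)\ge-25P-24(P-1)-10=14-49P .
\]
At $x^0$ the left side equals $8$.  After smoothing,
$F(x^0)-\inf F\le49P\le\Delta$.  Every realization of the instance therefore
belongs to $\cF$.

\emph{Counting.}
By Lemma \ref{lem:lane} and Markov's inequality, at most $P/2$ lanes are cheap
with probability at least $3/4$.  With probability at least $1/2$, this event
and the smoothing event both occur.  Suppose they do.  If $k^*=K$, then
$N/H\ge P$.  Otherwise all $P$ lanes have been exited.  At least $P/2$ of them
contain more than $H$ iterations or an iteration with $m_k>B$.  In both cases
\[
  N/H+N_B\ge P/2 .
\]
By \eqref{eq:parameters}, $1/H\le2\gamma^2\le CB/\Lambda$ and $P\ge cT$.  This
proves \eqref{eq:lower} with probability taken over the instance and the seed.
By averaging, it holds for some fixed instance.

\emph{Remaining parameters.}
If $\Lambda$ is below the universal constant, or if $\gamma>1/5$, then
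$B/\Lambda\ge c$.  It suffices to force $N\ge cT$.  Take $\kappa=1$,
$K=\lfloor\Delta\rfloor$, $x^0=0$, and a single piece obtained by mollifying
$\max_{0\le k<K}a_k(t)$.  At $t=k$ the term $a_k$ wins by at least $1/2$.  For
small $\delta$, the iterates therefore have $t=0,1,\ldots,K$, and the residual
is $1$ before time $K$.  Also $F(x^0)=0$ and $\inf F\ge-K$.  The instance
belongs to $\cF$, and $N\ge K\ge T/8$.
\qed

\begin{remark}
On the event used in the proof, all pieces are exactly active at every iterate
before $k^*$.  The obstruction is thus unrelated to the choice of $\eps_k$ or
to missing nearly active pieces.
\end{remark}

\section{Optimal sampling budgets}\label{sec:budgets}

\subsection{The tradeoff between iterations and directions}

\begin{corollary}\label{cor:main}
Let $T\ge200$.  In the statements about RA-DCA, assume $E_\eps\le\Delta$ and
$\tau_k\le\zeta/8$ for all $k$.
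\begin{enumerate}
\item[(a)] Every screened DCA with budget law $\nu$ has
$\overline N\ge cT/\rho(\nu)$.  RA-DCA with this law has
$\overline N\asymp T/\rho(\nu)$.
\item[(b)] For a constant budget $m\ge1$, the optimal order is
\[
  \overline N\asymp\Bigl(1+\frac\Lambda{m+\log\Lambda}\Bigr)T,
\]
and every such method has $\overline M\ge cT\Lambda/\log\Lambda$.
\item[(c)] Every screened DCA has $\overline N\ge cT$ and
$\overline N+\overline M\ge cT\sqrt\Lambda$.  If it always uses $m_k\ge1$,
then
\[
  \overline N\,\overline M\ge c\Lambda T^2,\qquad
  \overline M\ge cT\sqrt\Lambda .
\]
\item[(d)] Let $m_*$ be an integer in $[\sqrt\Lambda,\Lambda]$.  Run RA-DCA
with $m_k=m_*$ with probability $m_*/\Lambda$, and $m_k=1$ otherwise.  Then
\[
  \overline N\asymp\frac\Lambda{m_*}T,\qquad\overline M\asymp m_*T .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Under a budget law, $\E N_B=\nu(m>B)\E N$ whenever $\E N$ is finite.
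Taking expectations in Theorem \ref{thm:lower} gives
$(B/\Lambda+\nu(m>B))\overline N\ge cT$ for each $B\ge\log\Lambda$.  The upper
bound is Theorem \ref{thm:upper}.

(b) For a constant budget, \eqref{eq:rho} gives
$\rho\asymp\min\{1,(m+\log\Lambda)/\Lambda\}$.  Moreover $M=mN$, and
$m/(m+\log\Lambda)\ge1/(2\log\Lambda)$.

(c) Since $N_B\le N$, the choice $B=\Lambda$ gives $\overline N\ge cT$.  Since
$N_B\le M/B$,
\[
  \frac B\Lambda\overline N+\frac1B\overline M\ge cT
  \qquad\hbox{for all }B\ge\log\Lambda .
\]
Taking $B=\sqrt\Lambda$ bounds the sum.  If $m_k\ge1$, then
$\overline M\ge\overline N$, and we may assume both are finite.  The choice
$B=(\Lambda\overline M/\overline N)^{1/2}\ge\sqrt\Lambda\ge\log\Lambda$ bounds
the product.  The bound on $\overline M$ follows.

(d) If $B<m_*$, then $\nu(m>B)\ge m_*/\Lambda$.  If $B\ge m_*$, then
$B/\Lambda\ge m_*/\Lambda$.  Thus $\rho(\nu)\ge m_*/\Lambda$.  The mean budget
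is at most $1+m_*^2/\Lambda\le2m_*^2/\Lambda$.  Theorem \ref{thm:upper} gives
both upper bounds, and the product bound in (c) shows that both are tight.
\end{proof}

\subsection{Finite block models}

A sum of maxima $h=\sum_{\ell=1}^p\max_{i\le q_\ell}\psi_{\ell i}$ of convex
$C^1$ functions is a single maximum of $q=\prod_\ell q_\ell$ aggregate pieces.
The block version of RA-DCA in \cite{niu} takes $\cA_k$ to be the product of
the blockwise active sets, with tolerances $\eps_{\ell k}$.  Section
\ref{sec:upper} uses only that $\cA_k$ contains $\cA(x^k)$ and that its
members have gap at most $\eps_k$.  Theorem \ref{thm:upper} therefore holds
for the block method with $\eps_k=\sum_\ell\eps_{\ell k}$.  For $m_k=1$, the
exact aggregate safeguard needs no enumeration: maximize and minimize the
directional derivative in each block, and compare the two sums.

The lower bound, in contrast, can fail on structured subclasses.  For
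two-piece blocks and an isotropic quadratic $g$, one direction per iteration
already improves on $\sqrt\Lambda$.

\begin{proposition}[Two-piece blocks]\label{prop:blocks}
Suppose Assumption \ref{ass:basic} holds with $g=\frac L2\norm{\cdot}^2$,
$\sigma=0$, and $h$ a sum of $p$ two-piece maxima, so that $q=2^p$.  Block
RA-DCA with $m_k=1$, $\tau_k=0$, and $E_\eps\le\Delta$ satisfies
$\E M=\E N\le C\Lambda^{1/3}T$.
\end{proposition}

\begin{proof}
Take $L=1$ and condition on $x^k$, with $k<N$.  The numerically active
residual vectors are all the sums $a_0+\sum_j\pm a_j$, where $a_j$, $j\ge1$,
are the nonzero half-differences of the numerically active gradients within
blocks.  For the sampled direction $\xi$, the selected residual is almost
surely
\[
  w=a_0+\chi\sum_{j\ge1}\sign\ip{a_j}\xi\,a_j,\qquad\chi=\sign\ip{a_0}\xi,
\]
where $\chi$ may be either sign if $a_0=0$.  The next iterate is $x^k+w$.  Let
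$V$ be the maximum of $\ip{w'}w$ over the numerically active residuals $w'$,
so that $V\ge\norm w^2$.  Convexity of the maximizing piece gives
\begin{equation}\label{eq:blockdescent}
  F(x^{k+1})\le F(x^k)+\eps_k+\tfrac12\norm w^2-V\le F(x^k)+\eps_k-V/2 .
\end{equation}

We claim that $\E V\ge cR_k^2\Lambda^{-1/3}$, with $R_k$ as in the proof of
Theorem \ref{thm:upper}.  This is clear if there are no vectors $a_j$ with
$j\ge1$.  Otherwise let $u$ be a longest sum $\sum_{j\ge1}\pm a_j$, and put
$S=\sum_{j\ge1}\norm{a_j}$.  Then $V\ge\ip{a_0}w+|\ip uw|$.  For nonzero $a$
and $a'$, the Gaussian arcsine identity gives
\[
  \ip a{a'}\,\E\bigl[\sign\ip a\xi\sign\ip{a'}\xi\bigr]
  =\frac2\pi\ip a{a'}\arcsin\frac{\ip a{a'}}{\norm a\norm{a'}}
  \ge\frac2\pi\frac{\ip a{a'}^2}{\norm a\norm{a'}}.
\]
It follows that $\E\ip{a_0}w\ge\norm{a_0}^2$, and that
\[
  \E|\ip uw|\ge\E\bigl[\chi\sign\ip u\xi\,\ip uw\bigr]
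  \ge\frac2\pi\sum_{j\ge1}\frac{\ip u{a_j}^2}{\norm u\norm{a_j}}
  \ge\frac2\pi\frac{\norm u^3}S .
\]
The last step uses Cauchy--Schwarz and
$\sum_{j\ge1}|\ip u{a_j}|\ge\norm u^2$.  Since
$\E\max_{w'}|\ip\xi{w'}|\ge\sqrt{2/\pi}\,S$, Lemma \ref{lem:winner}(b) also
gives $\E V\ge\E\norm w^2\ge cS^2/\Lambda$.  The claim follows from
\[
  \max\{\norm u^3/S,\ S^2/\Lambda\}\ge\norm u^2\Lambda^{-1/3},\qquad
  R_k\le\norm{a_0}+\norm u .
\]
Finally, $R_k>\zeta$ for $k<N$.  Sum \eqref{eq:blockdescent} over these $k$
and take expectations.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

The sampling budget that RA-DCA needs depends on the goal.  Under active-set
consistency, one Gaussian direction per iteration gives almost-sure
directional stationarity.  Matching the worst-case iteration count of a full
scan takes $\Theta(\Lambda T)$ directions in total.  If more iterations are
acceptable, the total falls to $\Theta(T\sqrt\Lambda)$, which no constant
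sketch size attains.  Over the class $\cF$, no screened DCA using at least one
direction per iteration improves this tradeoff by more than a constant factor.
We leave open the optimal exponent for two-piece blocks, and the tradeoff when
the pieces also have $L$-Lipschitz gradients.

\end{document}
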